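\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\W}{\mathcal{W}}
\newcommand{\RR}{\mathbb{R}}

\title{\LARGE\bf Trajectory Sensitivities and the Recovery Boundary of
Parameterized Nonlinear Systems: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether a disturbed nonlinear system returns to a desired stable equilibrium
depends on its parameters. Fisher described the boundary of the recovery
region through $G$, the reciprocal of the peak trajectory sensitivity. Under
hypotheses that include hyperbolicity, transversality and nonresonance, the
main theorem of that work states that $G$ is positive and continuous on the
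recovery region, vanishes continuously at generic boundary points, and extends
across them as a $C^2$ function. We show by a scalar example that the last
assertion is false, so the theorem cannot be proved as stated. We give a short
proof of the other assertions. It needs no nonresonance condition and applies
at every boundary point, as Fisher conjectured. We also obtain a $C^1$
extension, with an explicit nonzero gradient, at boundary points that are
governed by an equilibrium with one unstable direction, have the recovery
region on one side only, and have a nondegenerate sensitivity peak. If that
equilibrium is moreover $C^3$ linearizable and contracts faster than it
expands, we determine exactly when a $C^2$ extension exists.
\end{abstract}

\section{Introduction}

After a fault is cleared, a power system either settles at its operating point
or fails to do so, and the outcome depends on parameters that are known only
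roughly. The parameter values for which a system settles form its
\emph{recovery region} $R$. The distance from a nominal value to the
\emph{recovery boundary} $\partial R$ is a safety margin, and to compute it
one wants an equation for $\partial R$ that can be evaluated by simulation.

Trajectory sensitivities have long been used to locate critical parameter
values \cite{NPH02}. Roy and Hiskens \cite{RH12} explained why the reciprocal
sensitivity of the recovery time is often nearly affine close to such a value.
Fisher and Hiskens \cite{FH25} compute safety margins by solving $G(p)=0$,
where $1/G(p)$ is the supremum over time of the norm of the trajectory
sensitivity. The foundation for their method is the main theorem of Fisher
\cite[Theorem~1]{Fi25}. Under hypotheses recalled below, it asserts:
\begin{itemize}
\item[(A)] $G$ is finite, positive and continuous on $R$.
\item[(B)] At a generic $p^*\in\partial R$, $G$ vanishes and is continuous.
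\item[(C)] Near such a point, $G$ has a $C^2$ extension that is negative
outside $\overline R$.
\end{itemize}
The argument in \cite{Fi25}, the only one we know of, applies Sell's smooth
linearization theorem \cite{Se85} at two equilibria and then differentiates
explicit formulas for the sensitivity twice.

We do not prove this theorem at full strength, because \emph{assertion (C) is
false} under its hypotheses (Proposition~\ref{prop:false}). We prove the
following instead, keeping the hyperbolicity and transversality hypotheses of
\cite{Fi25}. Theorem~\ref{thm:zero} gives (A) and (B) without nonresonance,
and gives (B) at every boundary point. This includes points governed by
periodic orbits, which settles the conjecture in \cite[Remark~7]{Fi25}.
Theorem~\ref{thm:C1} gives (C) with $C^1$ in place of $C^2$, provided that $R$
lies on one side of its boundary and the sensitivity peak is nondegenerate.
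Both provisos are also used in the argument of \cite{Fi25}, and neither can
simply be omitted from our argument. Theorem~\ref{thm:C2} decides when (C)
itself holds at such a point, if the governing equilibrium is $C^3$
linearizable and contracts faster than it expands.

Theorems~\ref{thm:zero} and~\ref{thm:C1} use no linearization theorem.
Assertion (A) follows from contraction near the stable equilibrium, and (B)
from expansion normal to a stable manifold. For smoothness, we observe that a
trajectory which barely recovers waits near a saddle and then follows its
unstable manifold. To leading order, a change of parameter alters only the
waiting time. After the parameter is rescaled, Gronwall's inequality and the
Arzel\`a--Ascoli theorem allow this statement to be differentiated.

These tools have precedents. Estimating a saddle passage in straightened
coordinates is standard in the work of Shilnikov and Deng \cite{SSTC98,De89}.
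The rescaling is modeled on Tan Lei's at Misiurewicz parameters \cite{Ta90}.
We differentiate a maximum as Danskin does \cite{Da66}, and as \cite{FH25}
does for $G$. In Theorem~\ref{thm:C2} we start from the linear coordinates of
\cite{Fi25} and treat a term $u\log u$ as an independent variable, as in
\cite{DS15}.

Section~\ref{sec:back} fixes the setting and Section~\ref{sec:ex} computes the
example. The results are stated in Section~\ref{sec:res} and proved in
Sections~\ref{sec:pf1} and~\ref{sec:pf2}. Section~\ref{sec:conc} concludes.

\section{Background}\label{sec:back}

Consider $\dot x=V(x,p)=V_p(x)$ with $x\in\RR^n$ and $p\in J$, and denote its
flow by $\phi_{(t,p)}$. All statements are local in $p$, so we take $J$ to be
a small open neighborhood of a point $p_0\in\RR^m$. Let $X^s_p$ be a
hyperbolic stable equilibrium, and let $y(p)$ be the state in which the
disturbance leaves the system. Put
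\[
\W=\{(x,p):x\in W^s(X^s_p)\},\qquad R=\{p\in J:(y(p),p)\in\W\}.
\]
Closures and boundaries of parameter sets are taken in $J$. With
$\|\cdot\|_1$ the sum of the absolute values of all entries, define
\[
x(t,p)=\phi_{(t,p)}(y(p)),\qquad S(t,p)=\partial_px(t,p),\qquad
F(p)=\sup_{t\ge0}\|S(t,p)\|_1,
\]
and let $G=1/F$ on $\overline R$, with $1/\infty=0$. Derivatives of $x$ and
$S$ with respect to $p$ are always taken at fixed $t$.

A \emph{critical element} is an equilibrium or a periodic orbit. We use the
stable manifold theorem with parameters \cite{SSTC98}: if $V$ is $C^3$, a
hyperbolic critical element continues to a family $X_p$, and its local stable
and unstable manifolds are $C^3$ jointly in state and parameter. We write
$W^s(X_J)=\bigcup_{p\in J}W^s(X_p)\times\{p\}$.

The setting of \cite{Fi25} is provided by the following result of Fisher and
Hiskens, which says nothing about sensitivities. We quote the part we need, in
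the form used in \cite{Fi25}.

\begin{proposition}[{\cite[Theorems 4.17, 4.21, Corollaries 4.18, 4.23]{FH23}}]
\label{prop:FH}
Let $p\mapsto V_p$ be continuous in the strong $C^1$ topology, and suppose
that $V_{p_0}$ has these properties:
\begin{itemize}
\item[(i)] the critical elements in $\partial W^s(X^s_{p_0})$ are hyperbolic;
\item[(ii)] their stable and unstable manifolds meet transversally;
\item[(iii)] the nonwandering points in $\partial W^s(X^s_{p_0})$ form
finitely many critical elements $X^i_{p_0}$, $i\in I$;
\item[(iv)] some neighborhood of infinity contains neither a nonwandering
point nor an orbit escaping to infinity in both time directions;
\item[(v)] the lower semicontinuous functions of $p$ specified in
\cite[Theorem 4.17]{FH23} are continuous at $p_0$, which is a generic
condition.
\end{itemize}
If $J$ is small enough, then $\partial\W=\bigcup_{i\in I}W^s(X^i_J)$. For each
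$p^*\in\partial R$ there is exactly one $i$ with $y(p^*)\in W^s(X^i_{p^*})$,
and for this $i$ the manifold $W^u(X^i_{p^*})$ meets $W^s(X^s_{p^*})$.
\end{proposition}

This $X^i_{p^*}$ is the \emph{controlling element} of $p^*$. A critical
element on the boundary of a region of attraction cannot be attracting, so
every $W^s(X^i_J)$ has positive codimension. Throughout, $C$ denotes a
constant that may change from line to line.

\section{Motivating Example}\label{sec:ex}

Let $h:\RR\to\RR$ be smooth and bounded, equal to $x(1-x)$ on $[-1,2]$, and
negative outside $[0,1]$. Let $\chi:\RR\to[0,1]$ be smooth, compactly
supported, and equal to $1$ on $[-1,2]$. For any $p_0\in(-\frac12,\frac12)$
and $p$ near $p_0$, consider
\begin{equation}\label{eq:ex}
\dot x=(1+p\chi(x))\,h(x),\qquad y(p)=p-p_0 .
\end{equation}
The stable equilibrium $1$ attracts exactly $(0,\infty)$. Hence
$R=\{p>p_0\}$ and $\partial R=\{p_0\}$. The controlling element is the
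equilibrium $0$, with eigenvalue $\lambda=1+p$.

For small $s=p-p_0>0$ the trajectory satisfies
$\log\frac{x}{1-x}=\lambda t+\log\frac{s}{1-s}$. Differentiating in $p$ gives
\[
S(t,p)=x(1-x)\Big(t+\frac1{s(1-s)}\Big).
\]
The factor $x(1-x)$ attains its maximum $\frac14$ at
$t_s=\lambda^{-1}\log\frac{1-s}{s}$. It is at most $e^{-\lambda|t-t_s|}$, so
$x(1-x)(t-t_s)$ is uniformly bounded. Therefore $4F=1/s+t_s+O(1)$, and
\begin{equation}\label{eq:log}
G(p_0+s)=4s-\frac{4}{1+p_0}\,s^2\log\frac1s+O(s^2).
\end{equation}
Thus $G$ has a nonzero slope at the boundary, but no second-order Taylor
expansion. The logarithm arises because the unstable eigenvalue depends on $p$
and acts for a time of order $\log(1/s)$.

\section{Main Results}\label{sec:res}

\subsection{The Recovery Boundary as a Zero Set}

As in \cite{Fi25}, we assume the conditions of Proposition~\ref{prop:FH} and
take $J$ sufficiently small.

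\begin{assumption}\label{as:trans}
The graph of $y$ is transverse to each $W^s(X^i_J)$, $i\in I$.
\end{assumption}

\begin{assumption}\label{as:nonzero}
For no $p\in R$ does $S(\cdot,p)$ vanish identically on $[0,\infty)$.
\end{assumption}

\begin{assumption}\label{as:smooth}
The maps $V$ and $y$ are $C^3$.
\end{assumption}

\begin{remark}\label{rem:extra}
Assertions (A)--(C) are stated in \cite{Fi25} under these assumptions and the
following further ones. The family is strongly $C^3$ continuous and is
$C^\infty$ at equilibria. The Jacobians at the stable and controlling
equilibria satisfy a Sternberg nonresonance condition of high order. A
controlling element whose stable manifold has codimension one is an
equilibrium. Finally, a limiting rescaled sensitivity norm peaks at a unique
time; this function is proportional to the speed along the recovering branch
of the unstable manifold. A boundary point is called generic there if the
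stable manifold of its controlling element has codimension one.
\end{remark}

\begin{proposition}\label{prop:false}
For suitable $p_0$, system \eqref{eq:ex} satisfies all hypotheses of
\cite[Theorem~1]{Fi25}. Its only boundary point is generic, and $G$ has no
extension with Lipschitz derivative to a neighborhood of that point. In
particular, (C) is false.
\end{proposition}

The other two assertions hold in a stronger form.

\begin{theorem}\label{thm:zero}
Under the conditions of Proposition~\ref{prop:FH} and
Assumptions~\ref{as:trans}--\ref{as:smooth}, $G$ is finite and continuous on
$\overline R$, strictly positive on $R$, and zero at every point of
$\partial R$.
\end{theorem}

\subsection{Smoothness at the Recovery Boundary}

Call $p^*\in\partial R$ \emph{simple} if its controlling element $X_{p^*}$ is
an equilibrium with a one-dimensional unstable manifold. Under the hypotheses
of \cite{Fi25}, these are exactly the generic points. Let $\lambda(p)>0$ be
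the unstable eigenvalue at $X_p$.

Call $p^*$ \emph{one-sided} if it is not an interior point of $\overline R$.
By Lemma~\ref{lem:sides} below, near a simple one-sided point we have
$R=\{u>0\}$ for a $C^3$ function $u$ with $Du\ne0$, and exactly one branch of
$W^u(X_{p^*})$ converges to $X^s_{p^*}$. Let $\gamma:\RR\to\RR^n$ be a
solution that traces this branch, and put
\[
\lambda_*=\lambda(p^*),\qquad \ell=Du(p^*)\ \text{(a row vector)},\qquad
v=\max_{\tau\in\RR}\|\dot\gamma(\tau)\|_1 .
\]
We say that the \emph{peak is nondegenerate} if this maximum is attained at a
single time $\hat\tau$, the matrix $\dot\gamma(\hat\tau)\ell$ has no zero
entry, and $\|\dot\gamma\|_1$ has negative second derivative at $\hat\tau$.

\begin{theorem}\label{thm:C1}
Under the hypotheses of Theorem~\ref{thm:zero}, let $p^*\in\partial R$ be
simple.
\begin{itemize}
\item[(a)] If $p^*$ is one-sided, $G$ extends to a Lipschitz function
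$\tilde G$ on a neighborhood $U$ of $p^*$. This extension is strictly negative
on $U\setminus\overline R$ and differentiable at every point of
$U\cap\partial R$, and
\begin{equation}\label{eq:grad}
D\tilde G(p^*)=\frac{\lambda_*}{v}\,\frac{\ell}{\|\ell\|_1}\ne0 .
\end{equation}
\item[(b)] If in addition the peak is nondegenerate, $\tilde G$ is $C^1$ near
$p^*$.
\item[(c)] If $p^*$ is not one-sided, $G$ is not differentiable at $p^*$.
\end{itemize}
\end{theorem}

\begin{remark}
Uniqueness of $\hat\tau$ is a hypothesis of \cite{Fi25}. One-sidedness and the
other two nondegeneracy properties are taken for granted in its proof. Part
(c) shows that one-sidedness is necessary. Nondegeneracy cannot be dropped
from (b) either. For $\dot x=h(x)$ and $y(p)=p_1+p_2^2$, the computation of
Section~\ref{sec:ex} gives $G=4y(1-y)/(1+2|p_2|)$ on $R$ near $0$, which has
corners arbitrarily close to $0$.
\end{remark}

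\begin{remark}
The contraction estimates for the Newton iterations in
\cite[Theorems 2 and 3]{Fi25} need only a continuous nonzero gradient. Part
(b) supplies one, with no separate assumption that zero is a regular value.
The proof of \cite[Theorem 5]{Fi25} uses a Lipschitz gradient, which
\eqref{eq:ex} lacks. We make no claim about that theorem.
\end{remark}

\begin{theorem}\label{thm:C2}
In the situation of Theorem~\ref{thm:C1}(b), suppose that every stable
eigenvalue at $X_{p^*}$ has real part less than $-\lambda_*$. Suppose also
that there are coordinates near $X_{p^*}$, jointly $C^3$ in $(x,p)$, in which
the system is $\dot\xi=\lambda(p)\xi$, $\dot\eta=B(p)\eta$ with $\lambda$ and
$B$ of class $C^3$. Then (C) holds at $p^*$ if and only if
\[
\beta(p):=\sum_{j=1}^m\operatorname{sign}(\ell_j)\,\partial_{p_j}\lambda(p)
\]
vanishes for all $p\in\partial R$ near $p^*$.
\end{theorem}

Such coordinates are what \cite{Fi25} obtains from nonresonance and
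\cite{Se85}. The condition on $\beta$ holds, for example, when the parameters
affect only the initial condition. It fails for \eqref{eq:ex}, where
$\beta=1$.

\section{Proofs of Proposition~\ref{prop:false} and Theorem~\ref{thm:zero}}
\label{sec:pf1}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
The nonwandering set of \eqref{eq:ex} consists of the hyperbolic equilibria
$0$ and $1$. The manifold $W^u(0)$ is open, and every orbit converges in at
least one time direction. This gives (i)--(iv). Semicontinuous functions are
continuous on a residual set, and $p_0$ was arbitrary, so we may choose it to
satisfy (v). (The oriented orbits do not even depend on $p$.)

The family is smooth and is independent of $p$ outside a compact set, so it is
strongly $C^3$ continuous. Assumptions~\ref{as:trans} and~\ref{as:nonzero}
hold because $y'=1$. The Jacobian at each equilibrium is a nonzero number $a$,
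and $ka\ne a$ for $k\ge2$, so nonresonance holds to every order. The
controlling element is an equilibrium whose stable manifold $\{0\}$ has
codimension one. The speed along the branch $(0,1)$ is $\lambda x(1-x)$, which
has a unique, nondegenerate maximum. Thus all hypotheses in
Remark~\ref{rem:extra} hold, however small $J$ is. An extension with Lipschitz
derivative would give $G(p_0+s)=4s+O(s^2)$, contrary to \eqref{eq:log}.
\end{proof}

\begin{lemma}\label{lem:sink}
The set $\W$ is open, and the derivative of $\phi_{(t,p)}(x)$ with respect to
$(x,p)$ extends continuously to $[0,\infty]\times\W$.
\end{lemma}

\begin{proof}
We show that the derivative tends to $(0,D_pX^s_p)$ as $t\to\infty$, locally
uniformly on $\W$. By flowing for a fixed time and using the chain rule, it
suffices to work near a point $(X^s_{\hat p},\hat p)$. In the variable
$w=x-X^s_p$ the system reads $\dot w=Y(w,p)$, with $Y(0,p)=0$. Since
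$\partial_wY(0,\hat p)$ is Hurwitz, there are an inner product and $c>0$ such
that
\[
\langle\partial_wY\,\zeta,\zeta\rangle\le-c|\zeta|^2
\quad(\zeta\in\RR^n),\qquad |\partial_pY|\le C|w|
\]
for $w$ in a small ball and $p$ near $\hat p$. Solutions starting in the ball
therefore satisfy $|w(t)|\le e^{-ct}|w(0)|$, which shows that $\W$ is open.
Each partial derivative $\zeta$ of $w(t)$ with respect to $(w(0),p)$ solves
$\dot\zeta=\partial_wY\,\zeta+O(e^{-ct})$. Hence
$|\zeta(t)|\le C(1+t)e^{-ct}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
By Lemma~\ref{lem:sink}, $R$ is open and $S$ extends continuously to
$[0,\infty]\times R$. Since $[0,\infty]$ is compact, $F$ is finite and
continuous on $R$. It is positive by Assumption~\ref{as:nonzero}. The same
three properties follow for $G$.

Let $p^*\in\partial R$ have controlling element $X_{p^*}$, and let
$N\subset\RR^n\times J$ be the manifold formed by the local stable manifolds
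of the $X_p$. The flow $\Phi_t(x,p)=(\phi_{(t,p)}(x),p)$ preserves $N$ in
forward time, so $D\Phi_t$ induces isomorphisms between the normal spaces
$\RR^{n+m}/T_zN$. At points $z\in X_{p^*}\times\{p^*\}$, the unstable space is
an invariant complement of $T_zN$. Hence, for some $\theta>0$, $D\Phi_\theta$
multiplies the length of every normal vector at these points by at least $3$.
By continuity and compactness, the factor is at least $2$ on a neighborhood of
$X_{p^*}\times\{p^*\}$ in $N$. The trajectory $(x(t,p^*),p^*)$ eventually
stays in this neighborhood.

Since $W^s(X_J)$ has positive codimension, Assumption~\ref{as:trans} gives
$q\in\RR^m$ such that $(Dy(p^*)q,q)$ is not tangent to it. The image of this
vector under $D\Phi_t$ is $(S(t,p^*)q,q)$. Its normal component is nonzero and
eventually at least doubles in each time $\theta$. Thus $F(p^*)=\infty$ and
$G(p^*)=0$. Finally, $F$ is a supremum of continuous functions, so it is lower
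semicontinuous. Hence $F(p)\to\infty$ and $G(p)\to0$ as $p\to p^*$ in
$\overline R$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:C1} and~\ref{thm:C2}}\label{sec:pf2}

Fix a simple point $p^*$. Choose coordinates
$(\xi,\eta)\in\RR\times\RR^{n-1}$, jointly $C^3$ in $(x,p)$, in which the
local stable and unstable manifolds of $X_p$ are $\{\xi=0\}$ and $\{\eta=0\}$.
Because these sets are invariant, the system takes the form
\[
\dot\xi=\mu(\xi,\eta,p)\,\xi,\qquad \dot\eta=B(\xi,\eta,p)\,\eta,
\]
where $\mu$ and $B$ are $C^1$, $\mu(0,0,p)=\lambda(p)$, and $B(0,0,p)$ is
Hurwitz. Choose an inner product for $\eta$ and $c,\delta>0$ so that
$\mu\ge c$ and $\langle B\eta,\eta\rangle\le-c|\eta|^2$ on the box
$|\xi|,|\eta|\le\delta$, for all $p$ near $p^*$.

Fix $t_0$ such that $x(t_0,p^*)$ is in the interior of the box and has
$\xi=0$. For $p$ in a neighborhood $U$ of $p^*$, which we shrink as needed,
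let $u(p)$ be the $\xi$-coordinate of $x(t_0,p)$. Then $u$ is $C^3$,
$u(p^*)=0$, and $\ell=Du(p^*)\ne0$ by Assumption~\ref{as:trans}. If
$u(p)\ne0$, the trajectory leaves the box through the face
$\xi=\delta\operatorname{sign}u(p)$. It does so transversally, so the exit
time $T=T(p)$ is continuous in $p$. Moreover,
\begin{equation}\label{eq:box}
|\xi(t)|\le\delta e^{-c(T-t)},\qquad |\eta(t)|\le\delta e^{-c(t-t_0)}
\qquad(t_0\le t\le T).
\end{equation}
As $p\to p^*$ we have $T\to\infty$, so the exit points approach
$(\pm\delta,0)$. These two points lie on the two branches of $W^u(X_{p^*})$.
By Proposition~\ref{prop:FH}, we may choose the sign of $\xi$ so that the
solution $\gamma$ of $V_{p^*}$ with $\gamma(0)=(\delta,0)$ converges to
$X^s_{p^*}$. Since $\W$ is open, $U\cap\{u>0\}\subset R$.

\begin{lemma}\label{lem:sides}
If $p^*$ is one-sided, the other branch does not converge to $X^s_{p^*}$, and
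$R\cap U=\{u>0\}$ for small $U$.
\end{lemma}

\begin{proof}
At $p_0$, no branch of a one-dimensional unstable manifold of an equilibrium
$X^i$ meets $\partial\W$. Otherwise the branch, being a single orbit, would
lie in some $W^s(X^k_{p_0})$. That manifold has positive codimension, so (ii)
would fail. The set $\partial\W$ is closed and invariant, $I$ is finite, and
local unstable manifolds vary continuously. Hence the same holds for all
$p\in J$ when $J$ is small.

At $p^*$, the point $(-\delta,0)$ therefore lies in $\W$ or in the complement
of $\overline\W$. Both sets are open and invariant, so the trajectories with
$u(p)<0$ and $p$ near $p^*$ lie in the same one. In the first case
$U\cap\{u\ne0\}\subset R$, and $p^*$ is not one-sided. In the second case
$\{u<0\}$ misses $R$. So does $\{u=0\}$, where trajectories converge to $X_p$.
\end{proof}

In the next two lemmas $p^*$ need not be one-sided. All limits are taken as
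$p\to p^*$ with $u(p)>0$. Convergence of the exit points gives
\begin{equation}\label{eq:C0}
x(T(p)+\tau,p)\to\gamma(\tau)\quad\text{locally uniformly in }\tau\in\RR .
\end{equation}

\begin{lemma}\label{lem:pass}
The product $u(p)e^{\lambda(p)T(p)}$ has a finite positive limit. For each
$L\ge0$ there is $C$ such that, for $p$ near $p^*$ with $u(p)>0$,
\begin{equation}\label{eq:bound}
|\partial_p^jx(t,p)|\le Ce^{j\lambda(p)t}
\qquad(j=1,2,3,\quad 0\le t\le T(p)+L).
\end{equation}
\end{lemma}

\begin{proof}
Write $\lambda=\lambda(p)$. Integrating $\dot\xi/\xi=\mu$ gives
\[
\log\frac{\delta}{u(p)}=\lambda\,(T-t_0)+\int_{t_0}^T(\mu-\lambda)\,dt .
\]
Split the integral at its midpoint, and use the variable $s=t-t_0$ in the
first half and $s=T-t$ in the second. Since $\mu-\lambda=O(|\xi|+|\eta|)$,
both integrands are bounded by $Ce^{-cs}$, by \eqref{eq:box}. Both converge
pointwise, the first by continuity of the flow and the second by
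\eqref{eq:C0}. Dominated convergence proves the first claim.

Let $A=\partial_xV(X_p,p)$ and $E(t)=\partial_xV(x(t,p),p)-A$. The eigenvalue
$\lambda$ is simple and all others are stable, so
$\|e^{At}\|\le Ce^{\lambda t}$ for $t\ge0$, uniformly in $p$. Up to time $T+L$
the trajectories stay in a fixed compact set, and \eqref{eq:box} gives
$\int_0^{T+L}\|E\|\,dt\le C$. The derivative $Z_j=\partial_p^jx$ solves
\[
\dot Z_j=(A+E)Z_j+r_j ,
\]
where $r_j$ is a sum of bounded derivatives of $V$ applied to lower
derivatives $Z_i$ whose orders add up to at most $j$. Thus $r_1=O(1)$ and, by
induction on $j$, $r_j=O(e^{j\lambda t})$ for $j=2,3$. Variation of constants
and Gronwall's inequality give
\[
e^{-\lambda t}|Z_j(t)|\le
C\Big(1+\int_0^te^{-\lambda s}|r_j(s)|\,ds\Big)
\exp\Big(C\int_0^t\|E\|\,ds\Big)\le Ce^{(j-1)\lambda t}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:scale}
With $u=u(p)$ and $T=T(p)$,
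\begin{align}
uS(T+\tau,p)&\to\lambda_*^{-1}\dot\gamma(\tau)\,\ell,\label{eq:S1}\\
u^2\,\partial_{p_k}S(T+\tau,p)&\to
\ell_k\big(\lambda_*^{-2}\ddot\gamma(\tau)
-\lambda_*^{-1}\dot\gamma(\tau)\big)\ell .\label{eq:S2}
\end{align}
On compact $\tau$-intervals, \eqref{eq:S1} holds in $C^2$ and \eqref{eq:S2}
holds uniformly. Moreover, \eqref{eq:S1} is uniform over all $\tau\ge-T$.
\end{lemma}

\begin{proof}
Let $\tau$ range over a compact interval, and $q$ over a closed ball about
$0$ in $\RR^m$ on which $|\ell q|\le\frac12$. Put
\[
p'=p+uq,\qquad z_p(\tau,q)=x(T+\tau,p').
\]
Uniformly in $q$ we have $u(p')/u\to1+\ell q$. Lemma~\ref{lem:pass} then gives
$\lambda(p)T-\lambda(p')T(p')\to\log(1+\ell q)$. It also gives
$(\lambda(p')-\lambda(p))T=O(u\log(1/u))\to0$. Hence
$T-T(p')\to\lambda_*^{-1}\log(1+\ell q)$, and \eqref{eq:C0} at $p'$ yields
\begin{equation}\label{eq:limit}
z_p(\tau,q)\to\gamma\big(\tau+\lambda_*^{-1}\log(1+\ell q)\big).
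\end{equation}

Since $T+\tau-T(p')$ is bounded, Lemma~\ref{lem:pass} at $p'$ shows that
$|\partial_q^jz_p|\le C(u/u(p'))^j\le C$ for $j=1,2,3$. The equation
$\partial_\tau z_p=V(z_p,p+uq)$ then bounds all other derivatives of order at
most three. By the Arzel\`a--Ascoli theorem, \eqref{eq:limit} holds in $C^2$.
By the same equation, $\partial_\tau z_p$ converges in $C^2$ as well.
Differentiating \eqref{eq:limit} once and twice in $q$ at $q=0$ proves the
claims on compact intervals.

For $-T\le\tau\le0$, Lemma~\ref{lem:pass} gives $|uS(T+\tau,p)|\le Ce^{c\tau}$.
Also $\dot\gamma(\tau)\to0$ as $\tau\to-\infty$, so \eqref{eq:S1} is uniform
on this range. For $\tau\ge0$ the chain rule gives
\[
uS(T+\tau,p)=(\partial_x\phi_{(\tau,p)})\,uS(T,p)+u\,\partial_p\phi_{(\tau,p)},
\]
where the derivatives of $\phi$ are evaluated at $x(T,p)\to\gamma(0)$. By
Lemma~\ref{lem:sink}, the right side converges uniformly in
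$\tau\in[0,\infty]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:C1}]
Since $\|\dot\gamma\ell\|_1=\|\dot\gamma\|_1\|\ell\|_1$, taking suprema in
\eqref{eq:S1} gives
\begin{equation}\label{eq:uF}
u(p)F(p)\to v\|\ell\|_1/\lambda_* .
\end{equation}
Thus $G$ has a positive one-sided derivative at $p^*$ in each direction $q$
with $\ell q>0$. If $p^*$ is interior to $\overline R$, it is also a local
minimum of $G$, so $G$ is not differentiable there. This proves (c). From now
on $p^*$ is one-sided, so $R\cap U=\{u>0\}$.

\emph{The gradient.}
Write $\|S\|_1=\max_\sigma\langle\sigma,S\rangle$, where $\sigma$ ranges over
the matrices with entries $\pm1$ and
$\langle\sigma,S\rangle=\sum\sigma_{ij}S_{ij}$. The limit \eqref{eq:S1} is
uniform and $\dot\gamma(\pm\infty)=0$. So there is $L$ such that, for
$p\in R$ near $p^*$, the supremum defining $F(p)$ is attained, and only at
times $T+\tau$ with $|\tau|\le L$. Locally on $R\cap U$, $F$ is therefore a
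maximum over a fixed compact time interval. Hence $F$ and $G$ are locally
Lipschitz there, and differentiable almost everywhere.

Let $p\to p^*$ along a sequence of points of differentiability, and choose
for each a maximizing pair $(\sigma,\tau)$. Every subsequence has a further
subsequence on which $\sigma$ is constant and $\tau$ tends to some
$\bar\tau$. By \eqref{eq:S1}, the pair $(\sigma,\bar\tau)$ maximizes
$\langle\sigma,\dot\gamma(\tau)\ell\rangle$. Therefore
\[
\langle\sigma,\dot\gamma(\bar\tau)\ell\rangle=v\|\ell\|_1,\qquad
\langle\sigma,\ddot\gamma(\bar\tau)\ell\rangle=0 .
\]
With the time $T+\tau$ held fixed, $\langle\sigma,S(T+\tau,\cdot)\rangle$
touches $F$ from below at $p$, so the two have the same gradient there. Now
\eqref{eq:S2} gives $u^2DF\to-\lambda_*^{-1}v\|\ell\|_1\,\ell$, whichever
subsequence was chosen. Together with \eqref{eq:uF}, this yields
\begin{equation}\label{eq:DG}
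DG(p)=-\frac{u^2DF}{(uF)^2}\to\frac{\lambda_*}{v}\frac{\ell}{\|\ell\|_1}.
\end{equation}
The same argument applies at every $a\in U$ with $u(a)=0$, because the point
$(\delta,0)$ still recovers at parameter $a$. So $DG$ has a limit $g(a)$ at
each such point, and $g(a)$ is a positive multiple of $Du(a)$. Being the
boundary limit of a function defined on a dense set, $g$ is continuous.

\emph{The extension.}
Use $C^3$ coordinates $(s,\rho)$ with $s=u(p)$, in which $U$ is the product of
a symmetric interval and a ball. Set $\tilde G(s,\rho)=-G(-s,\rho)$ for $s<0$.
By Theorem~\ref{thm:zero}, $\tilde G$ is continuous, and negative for $s<0$.
Since $g(a)$ is a multiple of $ds$, the derivative of $\tilde G$ tends to
$g(a)$ from both sides. A locally Lipschitz function on a convex open set has
Lipschitz constant equal to the essential supremum of its gradient. Apply this
on each side of $s=0$ to $\tilde G$ minus the linear function $g(a)$. The
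Lipschitz constant of the difference on a ball about $a$ tends to zero with
the radius. So $\tilde G$ is Lipschitz near $a$ and $D\tilde G(a)=g(a)$. This
proves (a).

\emph{The nondegenerate case.}
Choose a compact interval about $\hat\tau$ on which $\dot\gamma\ell$ has no
zero entry and $\|\dot\gamma\|_1$ has negative second derivative. By
Lemma~\ref{lem:scale}, for $p\in R$ near $p^*$ the same is true of
$S(T+\tau,p)$ and its norm, and all maximizers lie in the interior of this
interval. The maximizing time $\hat t(p)$ is thus the only critical point of
$\|S(\cdot,p)\|_1$ in a window that moves continuously with $p$. By the
implicit function theorem, $\hat t$ and $F=\|S(\hat t(p),p)\|_1$ are $C^1$ on
$R\cap U$. Hence $D\tilde G$ is continuous off $s=0$. Its continuity on $s=0$
was shown above, and (b) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:C2}]
Take the linearizing coordinates as $(\xi,\eta)$. Then
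$T=t_0+\lambda(p)^{-1}\log(\delta/u)$, and the exit point has
$\eta$-coordinate $\eta_T(p)=e^{B(p)(T-t_0)}\eta(t_0,p)$. Choose $\nu>1$ such
that the eigenvalues of $B(p^*)$ have real part less than $-\nu\lambda_*$. For
$p$ near $p^*$, the derivatives of $e^{B(p)t}$ in $(t,p)$ of order at most
three are $O(e^{-\nu\lambda(p)t})$. Also $D^jT=O(u^{-j})$ for $j=1,2,3$. So
$D^j\eta_T=O(u^{\nu-j})$ for $0\le j\le3$. The quantities
$b=u\log(\delta/u)$ and $\omega=(\eta_T,\,uD\eta_T)$ therefore satisfy
\begin{equation}\label{eq:small}
Db=\Big(\log\frac\delta u-1\Big)Du,\qquad
uD^2b=-Du\otimes Du+o(1),\qquad
D^j\omega=O(u^{\nu-j})\quad(0\le j\le2).
\end{equation}

Let $\Psi(\tau,\eta,p)$ be the solution that starts at the point with
coordinates $(\delta,\eta)$. Differentiating
$x(t,p)=\Psi(t-T(p),\eta_T(p),p)$ in $p$ gives
\[
uS(T+\tau,p)=\partial_\tau\Psi\,
\Big(\frac{Du}{\lambda}+b\,\frac{D\lambda}{\lambda^2}\Big)
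+u\,\partial_p\Psi+\partial_\eta\Psi\,(uD\eta_T).
\]
Regard $b$ and $\omega$ as independent variables. The right side and its
$\tau$-derivative are then $C^2$ in $(\tau,p,b,\omega)$, and at
$(p,b,\omega)=(p^*,0,0)$ the right side equals $\dot\gamma\ell/\lambda_*$. By
nondegeneracy and the implicit function theorem, the maximum of its norm over
$\tau$ near $\hat\tau$ is a positive $C^2$ function of $(p,b,\omega)$. Call
its reciprocal $k$. By \eqref{eq:S1} the global maximizers tend to
$\hat\tau$, so
\[
G(p)=u(p)\,k\big(p,b(p),\omega(p)\big)\qquad\text{for $p\in R$ near $p^*$}.
\]

Differentiate twice and use \eqref{eq:small}. As $u\to0$,
\[
D^2G=\Big(2\log\frac\delta u-3\Big)\partial_bk\;Du\otimes Du+kD^2u
+Du\otimes\partial_pk+\partial_pk\otimes Du+o(1).
\]
Let $a$ be the boundary point with the same coordinate $\rho$ as $p$. Then
$\partial_bk(p,b,\omega)=\partial_bk(a,0,0)+O(u\log(1/u))$. Hence $D^2G$ is
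$2\log(1/u)\,\partial_bk(a,0,0)\,Du\otimes Du$ plus a term that extends
continuously to $u=0$. On the boundary,
\[
\frac1{k(a,b,0)}=v(a)\,
\Big\|\frac{Du(a)}{\lambda(a)}+b\,\frac{D\lambda(a)}{\lambda(a)^2}\Big\|_1,
\]
where $v(a)>0$ is the maximum of $\|\partial_\tau\Psi(\tau,0,a)\|_1$ near
$\hat\tau$. No entry of $\ell$ vanishes, so $\partial_bk(a,0,0)$ is a nonzero
multiple of $\beta(a)$.

If $\beta(a)\ne0$ for boundary points $a$ arbitrarily close to $p^*$, then
$D^2G$ is unbounded near each of them, and (C) fails. Otherwise $G$ is $C^2$
up to $s=0$. Hestenes' reflection \cite{He41},
\[
\tilde G(s,\rho)=6G(-s,\rho)-8G(-2s,\rho)+3G(-3s,\rho)\qquad(s<0),
\]
matches all derivatives of order at most two on $s=0$, and so gives a $C^2$
extension. It vanishes on $s=0$, where $\partial_s\tilde G>0$ by
\eqref{eq:DG}. It is therefore negative for small $s<0$.
\end{proof}

\section{Conclusion}\label{sec:conc}

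Under the conditions of Proposition~\ref{prop:FH} and
Assumptions~\ref{as:trans}--\ref{as:smooth}, the recovery boundary is exactly
the zero set of the continuous function $G$. The $C^2$ extension asserted in
\cite{Fi25} need not exist. At simple one-sided points with a nondegenerate
peak there is a $C^1$ extension, whose gradient has norm equal to the unstable
eigenvalue divided by the peak speed along the recovering branch. Neither
positive result needs a linearization theorem. The algorithmic guarantee in
\cite{Fi25} whose proof relies on a Lipschitz gradient remains to be
reexamined.

\end{document}
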